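# Exponentially many local maxima of the planted clique cubic form for cliques of size $o(n^{1/2})$

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $G$ be obtained from the random graph $G_{n,1/2}$ by adding every edge inside an unknown set $P$ of $p$ vertices. The problem of recovering $P$ goes back to Jerrum [13] and Kučera [14]. Alon, Krivelevich and Sudakov [1] solved it in polynomial time for $p=\Omega(n^{1/2})$, and no such algorithm is known for $p=o(n^{1/2})$. Lower bounds have been proved for the Metropolis process [13], [7] and for sum-of-squares relaxations [3].

Frieze and Kannan [10] suggested a way around this barrier. They attach to $G$ the 3-dimensional array that records, by a sign, the parity of the number of edges in each triple of vertices. For $p$ of order $n^{1/3}(\log n)^4$, they show that its cubic form is maximized on the unit sphere near the scaled characteristic vector $u$ of $P$. Brubaker and Vempala [5] extended this to arrays of higher dimension. Maximizing a cubic form is NP-hard in general [12], but Frieze and Kannan expected this particular form to yield to local search.

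**Conjecture** ([10]). If $p=\Omega(n^{1/3}(\log n)^c)$, then the cubic form has only one local maximum on the unit sphere.

We disprove the conjecture for every $p=o(n^{1/2})$, which is the whole range in which it could have given a new algorithm. With high probability the form has at least

$$\exp\left\{\left(\tfrac12\log 2-\tfrac13-o(1)\right)n\right\}>1.013^n$$

strict local maxima. One might still hope that every local maximum is correlated with the clique, since a unit vector $v$ with $v\cdot u\ge C p^{-1/2}\log n$ suffices to recover $P$ [10]. This fails too. Our maxima satisfy $|x\cdot u|=o(p^{-1/2})$, which is less than one gets from a single vertex of $P$. They are small perturbations of local maxima that were present before the clique was planted.

The constant $\frac12\log2-\frac13$ is the one that counts local maxima of a cubic form with independent Gaussian coefficients, the spherical 3-spin model; see Auffinger, Ben Arous and Černý [2] and Subag [20]. For the Gaussian model with a planted vector, Ben Arous, Mei, Montanari and Nica [4] computed the expected number of local maxima, and Ros, Ben Arous, Biroli and Cammarota [18] studied the typical number by the replica method. These works give reason to doubt the conjecture. However, they rest on the Kac–Rice formula, which needs a density for the gradient, and here all the coefficients are signs determined by $\binom n2$ random bits. For independent non-Gaussian coefficients, universality is known for the free energy and the maximum value (Carmona and Hu [6], Sawhney and Sellke [19]). Neither quantity counts local maxima. Spurious optima of a different objective for planted clique, defined on vertex subsets, were found by Gheissari, Jagannath and Xu [11].

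Our main result (Section 2) shows that delocalized, uniformly nondegenerate local maxima have the same exponential growth rate for the random graph as for the Gaussian model, above each level in a natural range. The proof has three steps.

1. We compare the two models on delocalized vectors by an interpolation. The comparison is in the style of Nourdin, Peccati and Viens [17], and the edges are generated by continuous martingales, as in the pathwise method of Eldan and Gross [9].
2. This says nothing about sparse directions, in which a local maximum must also be stable. We dispose of those by deleting a few vertices, using a duality argument like that of Le, Levina and Vershynin [15].
3. The deletion leaves an event of probability only $e^{-n^{1-c}}$. We restore high probability with a coupling of Marton [16].

## 2 The cubic form and the main result

Let $M$ be the matrix of $G_{n,1/2}$, with $+1$ for an edge, $-1$ for a non-edge and $0$ on the diagonal. The array of [10] is

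$$A_{i,j,k}=M_{ij}M_{jk}M_{ik}.$$

Let $A^P$ be the corresponding array after the clique is planted, and put $T=A/\sqrt n$ and $T^P=A^P/\sqrt n$.

For a symmetric array $X$ we write $X(x,y,z)=\sum X_{i,j,k}x_iy_jz_k$. We let $X_x$ be the matrix $X(x,\cdot,\cdot)$, and $\|X\|$ the maximum of $X(x,y,z)$ over unit vectors. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm and $\circ$ is the entrywise product. The vector $x_J$ agrees with $x$ on $J$ and is zero elsewhere. Throughout, $L=\log n$ is the natural logarithm, $\tilde O$ hides powers of $L$, and whp means with probability $1-o(1)$.

For $t\ge4$ define

$$\Sigma(t)=\frac{1+\log 2}{2}-\frac{t^2}{12}+\frac1{2\pi}\int_{-2}^2\log(t/2-w)\sqrt{4-w^2}\,dw .$$

This function is continuous and strictly decreasing. It has $\Sigma(4)=\frac12\log2-\frac13$ and vanishes at a point $t_0\approx4.06$. We fix constants

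$$4<t<t_0,\qquad 2<\lambda<t/2 .$$

A unit vector $x$ is a **$(t,\lambda)$-peak** of $X$ if

$$X_xx=sx\ \text{ for some } s\ge t,\qquad\text{and}\qquad \|X_x-3xx^T\|\le\lambda .$$

So $s=X(x,x,x)$ is an eigenvalue of $X_x$, and all the other eigenvalues lie in $[-\lambda,\lambda]$. The Hessian of the cubic form on the sphere is $6X_x-3sI$, restricted to $x^\perp$. Hence a peak is a strict local maximum.

A vector $x$ is **$K$-flat** if $\max_i|x_i|\le KL/\sqrt n$.

**Theorem 1.** Whp the number of $(t,\lambda)$-peaks of $T$ that lie within distance $L^{-20}$ of a 2-flat unit vector is $e^{(\Sigma(t)+o(1))n}$.

The next theorem says that planting the clique leaves almost all peaks in place.

**Theorem 2.** Let $1\le p=o(n^{1/2})$, let $\omega\to\infty$, and fix $t'<t$ and $\lambda'$ with $\lambda<\lambda'<t'/2$. Whp, for all but a fraction $o(1)$ of the $(t,\lambda)$-peaks $x$ of $T$, there is a $(t',\lambda')$-peak $x'$ of $T^P$ with

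$$|x'-x|=o\big(\sqrt{p/n}\big),\qquad |x'_P|\le\omega\sqrt{p/n}.$$

Distinct peaks $x$ give distinct peaks $x'$.

**Corollary 3.** If $1\le p=o(n^{1/2})$, then whp $A^P(x,x,x)$ has at least $\exp\{(\frac12\log2-\frac13-o(1))n\}$ strict local maxima on the unit sphere with

$$4\sqrt n\le A^P(x,x,x)\le6\sqrt n\qquad\text{and}\qquad|x\cdot u|=o(p^{-1/2}).$$

Section 3 proves Theorem 1. Theorem 2 and the corollary are proved in Section 4.

**Remark 1.** A peak attracts gradient flow. It also attracts the power iteration $x\mapsto X_xx/|X_xx|$, whose derivative at the peak has norm at most $2\lambda/t<1$. So each of these methods has exponentially many stable wrong answers.

**Remark 2.** The graph and the Gaussian model do differ on sparse vectors. Changing one edge $ij$ changes the vector $T(e_i,e_j,\cdot)$ by about 2 in length, which is comparable to the height of a peak. This is why an interpolation alone does not prove Theorem 1.

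**Remark 3.** We do not prove that ascent from a random starting point ends at one of these maxima. The upper bound in Theorem 1 concerns only the peaks described there, and not all local maxima. We do not treat $p=\Omega(n^{1/2})$, or the higher-dimensional arrays of [5].

## 3 Proof of Theorem 1

We use the norm bound of [10], [5] and the standard bound for a random matrix: whp

$$\|T\|=O(L^4),\qquad \|M\|\le3\sqrt n. \tag{1}$$

We first reduce Theorem 1 to a series of lemmas. The longer proofs follow in Sections 3.1 to 3.3.

Call a unit vector $x$ **$\varepsilon$-good** for $X$ if

$$X(x,x,x)\ge t-\varepsilon,\qquad |X_xx-X(x,x,x)x|\le\varepsilon,\qquad\|X_x-3xx^T\|\le\lambda+\varepsilon .$$

These conditions involve $X$ only through the matrix $X_x$.

**Lemma 1.** There is $c=c(t,\lambda)>0$ with the following property. Suppose that $\|X\|\le\mu$, where $\mu\ge1$, and that $x$ is $\varepsilon$-good with $\varepsilon\le c^2/\mu$. Then exactly one critical point $x^*$ of the cubic form on the sphere lies within distance $c/\mu$ of $x$. It satisfies $|x^*-x|\le\varepsilon/c$, and it is a $(t-O(\mu\varepsilon),\lambda+O(\mu\varepsilon))$-peak. In particular, distinct peaks are more than $c/\mu$ apart.

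**Proof.** Let $\delta=t-2\lambda$. For a unit vector $y$ with $|y-x|\le c/\mu$ we have $X(y,y,y)\ge t-O(c)$ and $\|X_y-3yy^T\|\le\lambda+O(c)$. If $c$ is small, the Hessian is therefore at most $-\delta I$ on this cap, and the form is strongly concave along its geodesics. The gradient at $x$ has length at most $3\varepsilon$. So the maximum over the cap is within $6\varepsilon/\delta$ of $x$, is an interior point, and is the only critical point. Finally, $\|X_{x^*}-X_x\|\le\mu|x^*-x|$. $\square$

Let $H$ be the symmetric array with

$$H(x,x,x)=\sqrt{6/n}\sum_{i,j,k}g_{ijk}x_ix_jx_k,$$

where the $g_{ijk}$ are independent standard normal variables. Its law is invariant under rotations, and its entries with distinct indices have variance $1/n$. A net argument gives $\|H\|=O(1)$ whp.

Let $\mathrm{Crt}(s)$ be the number of critical points of $H(x,x,x)$ on the sphere with value at least $s$. We need the following results, from [2] and [20] respectively. Our level $s$ is $\sqrt6$ times the energy used there.

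$$\mathbf E\,\mathrm{Crt}(s)=e^{(\Sigma(s)+o(1))n}\quad(s>4),\qquad \frac{\mathrm{Crt}(s)}{\mathbf E\,\mathrm{Crt}(s)}\to1\ \text{ in probability}\quad(4<s<t_0). \tag{2}$$

**Lemma 2.** Whp $H$ has at least $e^{(\Sigma(t)-o(1))n}$ $(t,\lambda)$-peaks that are 1-flat.

**Proof.** By (2), whp there is no critical value above 5. The restriction $W$ of $H_x$ to $x^\perp$ is a GOE matrix with off-diagonal variance $1/n$, independent of the value and the gradient at $x$. By the Kac–Rice formula [2], the expected number of critical points with value in $[t,5]$ and with $W$ in a rotation-invariant set $\mathcal B$ is

$$c_n\int_t^5e^{-ns^2/12}\,\mathbf E\big[|\det(W-s/2)|\,1_{W\in\mathcal B}\big]\,ds,$$

where $c_n$ does not depend on $\mathcal B$.

Take $\delta=(t/2-2)/2$. The sum of $\log\max\{|w-s/2|,\delta\}$ over the eigenvalues $w$ of $W$ is an $O(1)$-Lipschitz function of standard normal variables. It bounds $\log|\det(W-s/2)|$ from above, with equality whp. Gaussian concentration now gives, uniformly in $s$,

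$$\mathbf E|\det(W-s/2)|^2\le e^{o(n)}\big(\mathbf E|\det(W-s/2)|\big)^2 .$$

Also $\Pr(\|W\|>\lambda)=e^{-\Omega(n)}$. By Cauchy–Schwarz, the critical points with $\|W\|>\lambda$ contribute an exponentially small fraction of $\mathbf E\,\mathrm{Crt}(t)$. So by (2), whp almost all of the critical points counted by $\mathrm{Crt}(t)$ are peaks.

An independent random rotation makes any given unit vector 1-flat with probability $1-o(1)$. By rotation invariance and Markov's inequality, whp at least half of the peaks are 1-flat. $\square$

We next weaken the notion of a good vector by testing it only in delocalized directions. Put

$$a=1/50,\qquad\mathcal Y=\{y:\ |y|\le1,\ \max_i|y_i|\le n^{a-1/2}\}.$$

For a unit vector $x$, let $F_X(x)$ be the largest of the numbers

$$0,\qquad t-X(x,x,x),\qquad X(x,x,y)-(x\cdot y)X(x,x,x),\qquad \big|X(x,y,y)-3(x\cdot y)^2\big|-\lambda|y|^2,$$

where $y$ ranges over $\mathcal Y$. A peak has $F_X(x)=0$. Fix $K\in\{1,2\}$. Let $N_X(\varepsilon,r)$ be the largest size of an $r$-separated set of $K$-flat unit vectors with $F_X(x)\le\varepsilon$.

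**Lemma 3.** Let $X,X'$ be $T$ and $H$, in either order. Let $\varepsilon$ be a fixed negative power of $L$, and fix $0<\sigma<\sigma'$. Then

$$\Pr\big(N_{X'}(\varepsilon L^2,L^{-7})\ge e^{\sigma n}\big)\ \ge\ \Pr\big(N_X(\varepsilon,L^{-5})\ge e^{\sigma'n}\big)-o(1).$$

For a set $J$ of indices, let $x^J$ be the restriction of $x$ to the complement of $J$, scaled to unit length. Let $X^J$ be the restriction of $X$ to the complement of $J$, multiplied by $(n/(n-|J|))^{1/2}$. For fixed $J$, the arrays $T^J$ and $H^J$ are copies of $T$ and $H$ in dimension $n-|J|$. If $x$ is $K$-flat and $|J|\le2n^{1-a}$, then

$$|x^J-x|=\tilde O(n^{-a/2}). \tag{3}$$

**Lemma 4.** Let $\|X\|=O(L^4)$, let $\varepsilon$ be a fixed negative power of $L$, and let $x$ be a $K$-flat unit vector with $F_X(x)\le\varepsilon$. There is a set $J_0$ of $\tilde O(n^{1-2a})$ indices such that $x^J$ is $4\varepsilon$-good for $X^J$ whenever $J\supseteq J_0$ and $|J|\le2n^{1-a}$.

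To control the effect of changing edges, we need the entries of $A_x$ to be mostly small. Call $x$ **tame** for a graph with array $A$ if there is a nonnegative symmetric matrix $R$ with

$$|(A_x)_{ij}|\le L^2+R_{ij}\ \text{ for all } i,j,\qquad\|R\|\le n^{1/2-a/3}.$$

**Lemma 5.** Whp the following holds for every 1-flat unit vector $x$. There is a set $J_1$ of $\tilde O(n^{3/4})$ vertices such that, whenever $J\supseteq J_1$ and $|J|\le2n^{1-a}$, the vector $x^J$ is tame for the graph with $J$ deleted.

**Lemma 6.** Let $k=\lceil n^{1-a}\rceil$, and let $\mathcal E$ be a set of graphs on $n$ vertices with $\Pr(\mathcal E)\ge e^{-2kL}$. Suppose that each graph in $\mathcal E$ has a matrix $M'$ with $\|M'\|\le4\sqrt n$, and comes with a finite nonempty family of 2-flat tame unit vectors. Then $G_{n,1/2}$ can be coupled with a random graph $M'\in\mathcal E$ so that whp at least half of the vectors $x$ in the family of $M'$ satisfy

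$$\|A_x(M)-A_x(M')\|\le n^{1/2-a/5}.$$

We now deduce Theorem 1.

**The lower bound.** Fix $t_1\in(t,t_0)$, $\lambda_1\in(2,\lambda)$ and $0<\sigma<\Sigma(t_1)$. We use the lemmas with the parameters $t_1,\lambda_1$ and with $K=1$. We start with $n+k$ vertices, where $k=\lceil n^{1-a}\rceil$. Replacing $n$ by $n+k$ changes $L$ only by a factor $1+o(1)$.

By Lemmas 1 and 2, whp $H$ has $e^{(\Sigma(t_1)-o(1))n}$ peaks that are 1-flat and $\Omega(1)$-separated. Apply Lemma 3 with $\varepsilon$ equal to the $(-25)$th power of the logarithm. For some fixed $\sigma_1>\sigma$, whp there are $e^{\sigma_1n}$ 1-flat unit vectors that are $\Omega(L^{-7})$-separated and have $F_T(x)=O(L^{-23})$.

To each of these vectors assign a set $J\supseteq J_0\cup J_1$ of size exactly $k$, using Lemmas 4 and 5. There are $\binom{n+k}k=e^{o(n)}$ possible sets, so one of them is assigned to at least $e^{\sigma n}$ vectors.

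Let $\mathcal E$ consist of the graphs on $n$ vertices that have $\|M'\|\le4\sqrt n$ and admit an $L^{-8}$-separated family of at least $e^{\sigma n}$ unit vectors, each 2-flat, tame and $L^{-22}$-good. By (1) and (3), we have shown that whp the deletion of some $k$ vertices leaves a graph in $\mathcal E$. The union bound gives

$$\Pr(\mathcal E)\ge\frac12\binom{n+k}k^{-1}\ge e^{-2kL}.$$

By Lemma 6, whp $T$ itself has $\frac12e^{\sigma n}$ unit vectors that are 2-flat, $L^{-8}$-separated and $2L^{-22}$-good. By (1) and Lemma 1, each is within $O(L^{-22})$ of a $(t_1-o(1),\lambda_1+o(1))$-peak. These are distinct $(t,\lambda)$-peaks. Letting $t_1\downarrow t$ and $\sigma\uparrow\Sigma(t)$ gives the lower bound.

**The upper bound.** Take $K=2$ and fix $\Sigma(t)<\sigma<\sigma'$. Suppose that, along a subsequence, there are $e^{\sigma'n}$ peaks of the stated kind with probability bounded away from zero. By (1) and Lemma 1, the nearby flat vectors are $L^{-5}$-separated and have $F_T\le L^{-15}$. By Lemma 3, $N_H(L^{-13},L^{-7})\ge e^{\sigma n}$ with probability bounded away from zero.

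On this event, provided $\|H\|=O(1)$, Lemmas 4 and 1 and the pigeonhole principle give a $k$-set $J$ for which $H^J$ has $e^{\sigma n-o(n)}$ critical points of value at least $t-o(1)$. For each fixed $J$ this has probability $e^{-\Omega(n)}$, by (2) and Markov's inequality. There are only $e^{o(n)}$ sets $J$, and we have a contradiction. $\square$

### 3.1 Proof of Lemma 3

We begin with the estimate that drives the comparison. Let $D_z$ be the diagonal matrix with diagonal $z$.

**Lemma 7.** Let the pairs $(m_e,\xi_e)$, $e\in\binom{[n]}2$, be independent and identically distributed, with $|m_e|\le1$, $\mathbf Em_e=0$ and $\xi_e\in\{0,1\}$. Regard $m$ as a symmetric matrix with zero diagonal. Put $S_z=mD_zm$ and

$$Q=\sum_{i\ne j}\xi_{ij}\,x_ix'_i\,y_jy'_j\,(S_z)_{ij}(S_{z'})_{ij}.$$

Then $\mathbf E\sup|Q-\mathbf EQ|=O(n^{-1/10})$, where the supremum is over $x,x',y,y',z,z'\in\mathcal Y$. The bound is uniform in the law of $(m_e,\xi_e)$.

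**Proof.** For an absolute constant $C$ we have $\|m\|\le C\sqrt n$ with probability at least $1-e^{-n}$. Fix the six vectors. Call a configuration *regular* if $\|m\|\le C\sqrt n$ and all off-diagonal entries of $S_z$ and $S_{z'}$ are at most $L$ in absolute value. By Hoeffding's inequality, a configuration is regular whp.

Put $h=n^{3/2}L$. Suppose that $(m,\xi)$ has $\|m\|\le C\sqrt n$ and differs on at most $h$ edges from a regular configuration $(\tilde m,\tilde\xi)$. Then

$$\|S_z-\tilde S_z\|_F\le(\|m\|+\|\tilde m\|)\,n^{a-1/2}\,\|m-\tilde m\|_F=O(n^a\sqrt h),$$

while $\|S_z\|_F$ and $\|\tilde S_z\|_F$ are $O(n)$. The same holds for $z'$. Changing first the matrices $S_z,S_{z'}$ and then $\xi$, we get

$$|Q-\tilde Q|\le n^{4a-2}\big(O(n^{1+a}\sqrt h)+2hL^2\big)=\tilde O(n^{5a-1/4})=O(n^{-1/10}).$$

The regular configurations with $Q$ at most its median have probability at least $1/4$. So do those with $Q$ at least its median. In a product of $N$ probability spaces, the probability of being at Hamming distance at least $h$ from a set of probability at least $1/4$ is at most $4e^{-h^2/N}$ [21]. So the probability that $\|m\|\le C\sqrt n$ and $Q$ is not within $O(n^{-1/10})$ of its median is $e^{-\Omega(nL^2)}$.

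Now $Q$ is multilinear in the six vectors, and $|Q|\le n$ whenever they have length at most 1. Hence the mean of $Q$ is also within $O(n^{-1/10})$ of its median. A union bound over an $n^{-3}$-net of $\mathcal Y^6$, of size $e^{O(nL)}$, completes the proof. $\square$

We next replace $\log N_X$ by a smooth function of $X$. Put

$$\rho=L^{-5}/3,\qquad\beta=n/(\varepsilon L),\qquad\gamma=\beta L^2 .$$

Let $\mathcal X$ be an $n^{-3}$-net of the $K$-flat unit vectors, and restrict $y$ in the definition of $F_X$ to an $n^{-3}$-net of $\mathcal Y$. Both nets have size $e^{O(nL)}$.

Let $X^0$ be $X$ with the entries having a repeated index set to zero, so that $T^0=T$. The matrix $(H_{i,i,j})_{i,j}$ has norm $O(1)$ whp, and $|x\circ y|\le n^{a-1/2}$ for $x,y\in\mathcal Y$. So whp $H$ and $H^0$ differ by $O(n^{a-1/2})$ on all triples from $\mathcal Y$.

In both models, then, whp $F_X(x)$ is within $O(n^{a-1/2})$ of

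$$\max_{\alpha\in I_x}\big(\ell_\alpha(X^0)-b_\alpha\big)\qquad\text{for all }x\in\mathcal X .$$

Here the $I_x$ are disjoint index sets of size $e^{O(nL)}$ and the $b_\alpha$ are constants. Each $\ell_\alpha$ is a combination, with coefficients in $[-1,1]$, of at most two values of the array at triples from $\mathcal Y$. Define

$$f_x=\frac1\gamma\log\sum_{\alpha\in I_x}e^{\gamma(\ell_\alpha-b_\alpha)},\qquad \phi_w=-\frac1\gamma\log\sum_{x\in\mathcal X,\ |x-w|\le\rho}e^{-\gamma f_x},\qquad \Phi=\log\Big(\frac1{V_\rho}\int e^{-\beta\phi_w}\,dw\Big).$$

The integral is over the points $w\in\mathbb R^n$ within distance $\rho$ of $\mathcal X$, and $V_\rho$ is the volume of a ball of radius $\rho$. Let $F^*(w)$ be the minimum of $F_X(x)$ over $x\in\mathcal X$ with $|x-w|\le\rho$. Whp, uniformly in $w$,

$$\beta\,|\phi_w-F^*(w)|=O(\beta nL/\gamma+\beta n^{a-1/2})=o(n).$$

Fix $\sigma<\sigma_1<\sigma_2<\sigma'$. In either model, the following two implications hold whp.

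(i) *If $N_X(\varepsilon,L^{-5})\ge e^{\sigma'n}$, then $\Phi\ge\sigma_2n$.* Move the separated vectors to their nearest points of $\mathcal X$. The balls of radius $\rho$ around these points are disjoint. On them $F^*\le2\varepsilon$, and $\beta\varepsilon=o(n)$.

(ii) *If $\Phi\ge\sigma_1n$, then $N_X(\varepsilon L^2,L^{-7})\ge e^{\sigma n}$.* The points with $F^*>\varepsilon L^2$ contribute at most $(2/\rho)^ne^{-nL+o(n)}=o(1)$ to $e^\Phi$. Every other point is within $\rho+L^{-7}$ of a maximal $L^{-7}$-separated subset of $\{x\in\mathcal X:F_X(x)\le\varepsilon L^2\}$, and $(1+L^{-7}/\rho)^n=e^{o(n)}$.

Let $\psi$ be a smooth increasing function equal to 0 on $(-\infty,\sigma_1]$ and to 1 on $[\sigma_2,\infty)$. Regard $\Psi=\psi(\Phi/n)$ as a function of the numbers $\ell_\alpha$. By (i) and (ii), it suffices to prove that

$$\mathbf E\Psi(T)-\mathbf E\Psi(H^0)=o(1). \tag{4}$$

The gradient of $\gamma^{-1}\log\sum e^{\gamma z_i}$ is a probability vector, and the absolute values of its second derivatives sum to at most $2\gamma$. By the chain rule,

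$$\sum_\alpha|\partial_\alpha\Phi|\le\beta,\qquad\sum_{\alpha,\alpha'}|\partial_{\alpha\alpha'}\Phi|\le\beta(2\beta+4\gamma),\qquad \sum_{\alpha,\alpha'}|\partial_{\alpha\alpha'}\Psi|=\tilde O(n). \tag{5}$$

Let the $m_e(\tau)$ be independent Brownian motions, started at 0 and stopped on hitting $\pm1$. Let $\xi_e(\tau)$ be the indicator that $m_e$ has not yet stopped, and let $v(\tau)=\mathbf Em_e(\tau)^2$. Let $U(\tau)$ be the array with entries $m_{ij}m_{jk}m_{ik}/\sqrt n$. With $H^0$ independent of the Brownian motions, put

$$X(\tau)=U(\tau)+\sqrt{1-v(\tau)^3}\,H^0 .$$

Each $\ell_\alpha(U)$ is multilinear in the edge variables, and so it is a martingale. The rate of covariation of two of them is

$$\Gamma_{\alpha\alpha'}=\sum_e\xi_e\,\partial_e\ell_\alpha(U)\,\partial_e\ell_{\alpha'}(U).$$

The covariance of $U(\tau)$ is exactly $v(\tau)^3$ times that of $H^0$. So the Gaussian part of $X(\tau)$ loses covariance at the rate $\mathbf E\Gamma_{\alpha\alpha'}$. Itô's formula and Gaussian integration by parts give

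$$\frac d{d\tau}\mathbf E\Psi(X(\tau))=\frac12\,\mathbf E\sum_{\alpha,\alpha'}\partial_{\alpha\alpha'}\Psi(X(\tau))\,\big(\Gamma_{\alpha\alpha'}-\mathbf E\Gamma_{\alpha\alpha'}\big). \tag{6}$$

The derivative of $U(x,y,z)$ with respect to $m_{ij}$ is $n^{-1/2}$ times the sum of $x_iy_j(S_z)_{ij}$ over the six orderings of $x,y,z$. Thus $n\Gamma_{\alpha\alpha'}$ is a bounded combination of a bounded number of the sums $Q$ of Lemma 7. By that lemma and (5), the right side of (6) is $\tilde O(n^{-1/10})$.

We integrate over $0\le\tau\le L^2$. At time 0 we have $X=H^0$. At time $L^2$ all the edges have stopped whp, and $1-v^3=e^{-\Omega(L^2)}$. This proves (4), and with it Lemma 3. $\square$

### 3.2 Proofs of Lemmas 4 and 5

**Proof of Lemma 4.** Let $g=X_xx-X(x,x,x)x$, so that $g\cdot y\le\varepsilon$ for all $y\in\mathcal Y$. Let $j=\lceil n^{1-2a}\rceil$. Put the $j$ coordinates where $|g_i|$ is largest into $J_0$, and let $g'$ be the rest of $g$. Testing against the signs of those coordinates, divided by $\sqrt j$, shows that $\max_i|g'_i|\le\varepsilon/\sqrt j$. If $|g'|>\varepsilon$, then $g'/|g'|$ lies in $\mathcal Y$ and violates $g\cdot y\le\varepsilon$. So $|g'|\le\varepsilon$.

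Now let $B$ be either of the matrices $\pm(X_x-3xx^T)-\lambda I$. We have $y^TBy\le\varepsilon$ for $y\in\mathcal Y$, and $\|B\|=O(L^4)$. Put $\kappa=n^{2a-1}L^{-2}$, and let $Y\succeq0$ have trace 1 and diagonal entries at most $\kappa$.

Write $Y=\sum_lw_lw_l^T$ with the $w_l$ orthogonal, and let $y=\sum_l\pm w_l$ with independent random signs. Then $|y|=1$ and $\mathbf Eyy^T=Y$. By Hoeffding's inequality, $y\in\mathcal Y$ except with probability $2ne^{-L^2/2}$. Hence $\operatorname{tr}(BY)\le2\varepsilon$.

This semidefinite program is strictly feasible, at $Y=I/n$. By duality there are a real number $z$ and a diagonal matrix $D\succeq0$ with

$$B\preceq zI+D,\qquad z+\kappa\operatorname{tr}D\le2\varepsilon .$$

Taking traces gives $z\ge-\|B\|-\operatorname{tr}D/n$, and so $\operatorname{tr}D=\tilde O(n^{1-2a})$. For both choices of $B$, add to $J_0$ the indices with $D_{ii}>\varepsilon$. Outside $J_0$ we then have $B\preceq3\varepsilon I$.

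Thus, for $J\supseteq J_0$, the restriction of $g$ to the complement of $J$ has length at most $\varepsilon$. The restriction of $X_x-3xx^T$ has norm at most $\lambda+3\varepsilon$. Also $X(x,x,x)\ge t-\varepsilon$. By (3), passing to $x^J$ and $X^J$ changes each of these quantities by $\tilde O(n^{-a/2})$, which is less than $\varepsilon$. $\square$

**Proof of Lemma 5.** Let $S_x$ now denote $MD_xM$ with its diagonal set to zero. Then $A_x=M\circ S_x$. Let $d(x)$ be the Frobenius distance from $S_x$ to the set of matrices with entries in $[-27L,27L]$.

We claim that whp, for every $l\ge1$ and every 1-flat vector $x$ with $|x|\le1$ and at most $l$ nonzero coordinates,

$$d(x)=\tilde O(\sqrt l). \tag{7}$$

As in [10], we average over partitions into three parts. Assign the vertices independently and uniformly to $V_1,V_2,V_3$. Then $S_x$ is 27 times the average of the matrix $M_{V_1V_3}D_xM_{V_3V_2}$, extended by zeros.

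Fix $x$ and the partition. Condition on $M_{V_3V_2}$, and assume that its norm is at most $3\sqrt n$. The distance from the product to the matrices with entries in $[-L,L]$ is a convex $3L$-Lipschitz function of the independent signs in $M_{V_1V_3}$. By Hoeffding's inequality it vanishes with probability at least $1/2$. By Talagrand's inequality for convex Lipschitz functions [21], it exceeds $\theta$ with probability $O(e^{-c\theta^2/L^2})$, for an absolute constant $c>0$.

Averaging over partitions and using Jensen's inequality, we get, for some absolute $c'>0$,

$$\mathbf E\big[\exp\{c'd(x)^2/L^2\}\,1_{\|M\|\le3\sqrt n}\big]=O(1).$$

The vectors in (7) have an $n^{-3}$-net of size $e^{O(lL)}$, and $d$ is $9n$-Lipschitz when $\|M\|\le3\sqrt n$. A union bound proves the claim.

Now let $x$ be a 1-flat unit vector, and call an entry of $S_x$ *large* if its absolute value exceeds $54L$. By (7), the squares of the large entries sum to $\tilde O(n)$, and hence so do their absolute values. Let $J_1$ consist of the rows in which these absolute values sum to more than $n^{1/4}$. Then $|J_1|=\tilde O(n^{3/4})$. Outside $J_1$, the matrix of absolute values of the large entries has norm at most $n^{1/4}$.

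For the graph with $J$ deleted, the matrix $S$ belonging to $x^J$ is $1+o(1)$ times the restriction of $S_x-S_{x_J}$. By (7), $S_{x_J}$ is the sum of a matrix with entries in $[-27L,27L]$ and a matrix of Frobenius norm $\tilde O(n^{(1-a)/2})$. So the entries of $S$ are bounded in absolute value by $O(L)+R_{ij}$, where $R$ is nonnegative and symmetric and $\|R\|=\tilde O(n^{(1-a)/2})$. Thus $x^J$ is tame. $\square$

### 3.3 Proof of Lemma 6

Choose $M'$ uniformly from $\mathcal E$ and reveal its edges in a fixed order. Let $b_e$ be the conditional mean of $M'_e$ given the earlier edges. By the chain rule for entropy and Pinsker's inequality,

$$\mathbf E\sum_eb_e^2\le2\log\frac1{\Pr(\mathcal E)}\le4kL .$$

Put $q_e=|b_e|/(1+|b_e|)$ if $M'_e$ has the sign of $b_e$, and $q_e=0$ otherwise. Obtain $M$ by changing the sign of each $M'_e$ with probability $q_e$, using independent coins. Given the past, $M_e$ is a uniform sign, so $M$ is the matrix of $G_{n,1/2}$.

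Given $M'$, the changes are independent. Regard $q$ as a symmetric matrix. Whp $M'$ is such that

$$\theta:=\|q\|_F\le L\sqrt k=\tilde O(n^{(1-a)/2}).$$

Every row sum of $q$ is at most $\theta\sqrt n$. We fix such an $M'$ and a vector $x$ from its family, and prove that

$$\mathbf E\|A_x(M)-A_x(M')\|=\tilde O(n^{1/2-a/4}). \tag{8}$$

The lemma follows from (8) by two applications of Markov's inequality.

We use the matrix Bernstein inequality [22]. If $Y_i$ are independent centered $n\times n$ matrices of norm at most $b$, and $\sum\mathbf EY_iY_i^T$ and $\sum\mathbf EY_i^TY_i$ have norm at most $\nu$, then $\mathbf E\|\sum Y_i\|=O(\sqrt{\nu L}+bL)$.

Write $M=\bar M+Z$, where $\bar M=M'-2q\circ M'$ is the mean of $M$. The entries of $Z$ above the diagonal are independent and centered, with $|Z_e|\le2$ and $\mathbf EZ_e^2\le4q_e$. Also $\|\bar M\|\le5\sqrt n$ and $\mathbf E\|Z\|=\tilde O(\sqrt n)$. Put

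$$\mathcal B(U,V,W)=U\circ(VD_xW).$$

Then $A_x(M)=\mathcal B(M,M,M)$, which expands into eight terms. Let $S'=M'D_xM'$ and $\bar S=\bar MD_x\bar M$. Since $x$ is 2-flat, $\|\bar S-S'\|_F=\tilde O(\theta)$. Since $x$ is tame, off the diagonal we can write $S'=S^1+S^2$, with $S^1,S^2$ symmetric, $|S^1_{ij}|\le L^2$ and $|S^2_{ij}|\le R_{ij}$.

**Case 1: no factor is $Z$.** We have

$$\mathcal B(\bar M,\bar M,\bar M)-A_x(M')=\bar M\circ(\bar S-S')+(\bar M-M')\circ S'.$$

The first matrix on the right has Frobenius norm $\tilde O(\theta)$. The second is dominated entrywise by $2L^2q+2R$. So the norm is $\tilde O(\theta)+2\|R\|$.

**Case 2: only the first factor is $Z$.** The term is $Z\circ(\bar S-S')+Z\circ S^2+Z\circ S^1$. The first two parts have norm $\tilde O(\theta)$ and at most $2\|R\|$ respectively. For the third, the Bernstein inequality applies with $b=2L^2$ and $\nu=4L^4\theta\sqrt n$.

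**Case 3: the second or third factor is $Z$.** Every monomial involves three distinct edges. By the decoupling inequality [8, Theorem 3.1.1], replacing the occurrences of $Z$ by independent copies bounds the expected norm up to an absolute constant. After transposing if necessary, we must bound

$$\mathcal B(U,Z,W)=\sum_{i\ne l}Z_{il}\,x_l\,e_i\,(U_i\circ W_l)^T .$$

Here $U_i,W_l$ are columns of symmetric matrices $U,W$ that are independent of $Z$. These have entries in $[-2,2]$, and $\mathbf E\|W\|=\tilde O(\sqrt n)$.

Condition on $U$ and $W$. Treat $i<l$ and $i>l$ separately, so that the summands are independent. Each summand has norm $\tilde O(1)$. The first variance is at most

$$\max_i\sum_l4q_{il}\,x_l^2\,|U_i\circ W_l|^2=\tilde O(\theta\sqrt n).$$

For a unit vector $y$, the matrix $C=UD_yW$ has entries at most $4\sqrt n$ in absolute value, and $\|C\|_F\le2\sqrt n\,\|W\|$. So the second variance is at most

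$$\sup_{|y|=1}\sum_{i,l}4q_{il}\,x_l^2\,C_{il}^2\le\tilde O(1/n)\cdot\theta\cdot4\sqrt n\cdot2\sqrt n\,\|W\|=\tilde O(\theta\|W\|).$$

In every case the expected norm is $\tilde O(\theta+\|R\|+\theta^{1/2}n^{1/4}+1)=\tilde O(n^{1/2-a/4})$. This proves (8), and completes the proofs of Lemma 6 and Theorem 1. $\square$

## 4 Proof of Theorem 2 and the Corollary

By symmetry we may take $P$ to be a uniformly random $p$-set, independent of $M$. Put $r=\sqrt{p/n}$ and $E=T^P-T$. An entry of $E$ vanishes unless at least two of its indices lie in $P$.

We first bound $\|E\|$. Every block of $T$ has norm $O(L^4)$, by (1). The block of $T^P$ on $P\times P\times P$ has norm at most $p^{3/2}/\sqrt n$. For distinct $i,j\in P$ and $l\notin P$, we have $T^P_{i,j,l}=M_{il}M_{jl}/\sqrt n$.

The vectors $(M_{il}M_{jl})_{i<j,\ i,j\in P}$, for $l\notin P$, are independent. Each has identity covariance and squared length at most $p^2\le n$. By the matrix Bernstein inequality, whp the sum of their outer products has norm $O(nL^2)$. So the three remaining blocks of $T^P$ that differ from those of $T$ have norm $O(L)$. Altogether, whp

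$$\|E\|,\ \|T^P\|\le\mu,\qquad\text{where }\mu=C\big(L^4+p^{3/2}/\sqrt n\big)$$

for a constant $C\ge1$. The hypothesis $p=o(n^{1/2})$ gives

$$\delta:=\mu r+p/\sqrt n\to0 .$$

Decreasing $\omega$ if necessary, we may assume that $\omega^2\delta\to0$.

Fix $M$ satisfying (1), and let $x$ be a $(t,\lambda)$-peak of $T$. The matrix $T_x$ has zero diagonal, and $\|T_x\|_F\le\|M\|^2/\sqrt n\le9\sqrt n$. Averaging over $P$,

$$\mathbf E|x_P|^2=r^2,\qquad\mathbf E\|(T_x)_{P\times P}\|_F^2\le81p^2/n .$$

So whp all but a fraction $o(1)$ of the peaks satisfy

$$|x_P|\le\omega r/2,\qquad\|(T_x)_{P\times P}\|_F\le\omega p/\sqrt n .$$

Take such a peak, and write $x=y+z$ with $y=x_P$. Then $\|E_y\|\le\mu\omega r$. The matrix $E_z$ is supported on $P\times P$, where its entries are $(M_{ij}-1)(T_z)_{ij}$. Moreover $\|(T_y)_{P\times P}\|_F\le p^{3/2}|y|/\sqrt n\le\mu\omega r$. Since $T_z=T_x-T_y$, we obtain

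$$\|E_y\|+\|E_z\|=O(\omega\delta)=o(1).$$

Because $E_zz=0$ and $E_yz=E_zy$, we also have

$$|E_xx|=|E_yy+2E_zy|=O(\omega^2\delta r)=o(r).$$

Fix $t''\in(t',t)$ and $\lambda''\in(\lambda,\lambda')$. With these parameters, $x$ is $\varepsilon$-good for $T^P$ for some $\varepsilon=o(r)$, and $\mu\varepsilon=o(1)$. Lemma 1 gives a $(t',\lambda')$-peak $x'$ of $T^P$ with $|x'-x|=o(r)$. It follows that $|x'_P|\le\omega r$. The peaks of $T$ are $\Omega(L^{-4})$ apart, while $r\le n^{-1/4}$. So distinct peaks remain distinct, and Theorem 2 is proved. $\square$

For Corollary 3, choose $\omega\to\infty$ with $\omega=o(\sqrt n/p)$. Then

$$|x'\cdot u|\le|x'_P|\le\omega\sqrt{p/n}=o(p^{-1/2}).$$

The value of $T^P$ at a $(t',\lambda')$-peak lies between $t'>4$ and $\lambda'+3<6$. By Theorems 1 and 2, whp there are at least $e^{(\Sigma(t)-o(1))n}$ such peaks, for each fixed $t\in(4,t_0)$. Letting $t\downarrow4$ proves the corollary. $\square$
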